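# A stack recurrence for the pallet loading problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the Single Homogeneous Perfect Partition bound, Theorem 1 of Martins and Dell (2008). Let $N(X,Y)$ be the largest number of $a\times b$ boxes that can be placed orthogonally on an $X\times Y$ pallet, all dimensions being integers. If $Y=Bb>0$ is the only way to write $Y$ as a non-negative integer combination of $a$ and $b$, we show that
$$N(X+a,Y)=\max\{N(X,Y)+B,\ N(X+a,Y-1)\}.$$
Bounding the second term by area gives their theorem, with the permitted waste increased by $ab$. We also give a direct proof of their second theorem, on the number of boxes of each orientation when the width has a single perfect partition and the waste is small.

*Keywords:* Packing; Pallet loading; Upper bounds

---

An instance $(X,Y,a,b)$ of the Pallet Loading Problem (PLP) asks for the largest number of non-overlapping $a\times b$ boxes that fit on a pallet of length $X$ and width $Y$. Box edges are parallel to pallet edges, and both orientations are allowed. We fix positive integers $a\ge b$ and write $N(X,Y)$ for the optimum. Here $X$ and $Y$ may be any non-negative integers, in either order of size.

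Upper bounds for PLP are given by Barnes (1979) and Nelissen (1995), among others, and are compared by Letchford and Amaral (2001). Martins and Dell (2008), following Martins (2003), add a bound that passes from a pallet of length $X$ to one of length $X+a$. Their proof finds a unit column without waste and removes the boxes that cross it. We know of no other proof.

This paper derives their bound from an identity in which waste does not appear. Two ingredients come from earlier work. Removing boxes and closing the gap is the idea of Martins and Dell. Letting boxes fall until they are supported is the usual first step toward normal patterns [e.g., Herz (1972), Christofides and Whitlock (1977)]. The closest precedent we know for the identity is Section 8 of Martins and Dell (2008), which bounds an instance according to whether or not a homogeneous partition is used. Our proofs rely on no cited result. We do not revisit their computations.

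## 1. Partitions, waste, and stacks

We draw $X$ horizontally and $Y$ vertically, and call the lower edge of the pallet the *floor*. Pallets and boxes include their left and lower edges but not their right and upper edges, so the boxes of a placement are disjoint sets. An *H-box* has horizontal side $a$ and vertical side $b$. A *V-box* has the other orientation.

A pair $(n,m)$ of non-negative integers with $na+mb=Y$ is a *perfect partition* of $Y$. The *waste* left by $M$ boxes is
$$W(M,X,Y)=XY-Mab.$$

One box *rests on* another if its bottom is level with the other's top and their horizontal extents overlap. A *stack* is a sequence of boxes in which the first stands on the floor and each later one rests on its predecessor. A stack may be staggered. If it contains $n$ V-boxes and $m$ H-boxes, its height is $na+mb$.

## 2. A recurrence based on a single homogeneous perfect partition

**Theorem 1.** *Let $(0,B)$ be the only perfect partition of $Y>0$. Then, for every integer $X\ge 0$,*
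$$N(X+a,Y)=\max\{N(X,Y)+B,\ N(X+a,Y-1)\}.$$

**Proof.** The left side is at least the right side, because an added $a\times Y$ strip holds $B$ H-boxes and enlarging a pallet cannot lower its optimum.

Conversely, take an optimal placement on the $(X+a)\times Y$ pallet. Let the boxes fall one at a time, lowest bottom edge first, until each rests on the floor or on another box. Following supports downward from a box with the highest top gives a stack. Its height is an integer, so either the whole placement fits within height $Y-1$, and we are done, or the stack has height $Y$.

In the latter case the stack gives a perfect partition of $Y$, so it consists of $B$ H-boxes. It therefore occupies exactly one interval of length $a$ at every height. Delete these intervals and move everything on their right $a$ units to the left. This maps the rest of the pallet one-to-one onto an $X\times Y$ pallet. Consecutive boxes of the stack overlap horizontally, so no other box can be left of one and right of the next. Each remaining box is thus either fixed or translated whole, and $N(X+a,Y)-B\le N(X,Y)$. $\square$

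**Corollary 1.** *Let $(0,B)$ be the only perfect partition of $Y>0$, and let $M\ge N(X,Y)$ be an integer with $W(M,X,Y)<X+a+ab$. Then $N(X+a,Y)\le M+B$.*

**Proof.** The first term in Theorem 1 is at most $M+B$. So is the second, because its pallet has area
$$(X+a)(Y-1)=ab(M+B)+W(M,X,Y)-(X+a)<ab(M+B+1).\qquad\square$$

Theorem 1 of Martins and Dell (2008), in which $B$ is written $B_y$, is the special case with $W(M,X,Y)<X+a$ and $M\le\lfloor XY/(ab)\rfloor$. It is therefore proved in full.

The original proof divides a normal placement into unit squares, compares the waste on two pallets, and uses the pigeonhole principle to find a fully covered column. It then treats aligned and staggered boxes separately, and ends with a passage from $M=N(X,Y)$ to general $M$. None of these steps is needed here. Closing the gap requires only a stack, and letting the boxes fall supplies one whenever the last unit of width matters. The waste hypothesis enters only afterward, as the area bound for the narrower pallet.

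## 3. Bounds for longer pallets

**Corollary 2.** *Under the hypotheses of Corollary 1, $N(X+ja,Y)\le M+jB$ for every integer $j\ge0$.*

**Proof.** Since $W(M+B,X+a,Y)=W(M,X,Y)$, Corollary 1 shows that its hypotheses hold again with $M+B$ and $X+a$ in place of $M$ and $X$. Use induction on $j$. $\square$

As an example, take $a=5$, $b=4$, and $Y=12$, whose only perfect partition is $(0,3)$. No box fits when $X=2$, and $W(0,2,12)=24<27$. Hence $N(2+5j,12)\le 3j$, and H-boxes attain this value. In particular, instance $(17,12,5,4)$ has optimum 9, while its area bound is 10.

The strict inequality in Corollary 1 cannot be made weak. Take $a=5$, $b=4$, and $Y=16$, whose only perfect partition is $(0,4)$. When $X=7$, no two boxes fit side by side, so $N(7,16)=4$. For $M=4$ the waste is $32=X+a+ab$. However, three rows of three V-boxes give $N(12,16)\ge 9>M+B$.

Corollary 1 of Martins and Dell (2008) asserts $N(X+ja,Y)\le M+jB$ under the waste hypothesis $W(M,X,Y)<X+ja$. For $j\le b+1$ this follows from our Corollary 2. That covers every lengthened pallet with $X+ja<ab$, the size limit they give for the bound.

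For larger $j$ the assertion can fail if the starting pallet is allowed to have $X<Y$. In the last example, take $j=6$, so that the waste 32 is less than $X+ja=37$. Nine V-boxes on a $12\times16$ pallet and twenty H-boxes on a $25\times16$ pallet give
$$N(37,16)\ge29>28=M+jB.$$
We do not decide whether the assertion holds for all $j$ under the additional restriction $X\ge Y$. This question does not affect their Theorem 1.

## 4. Divisibility based on a single perfect partition

Martins and Dell obtain their Theorem 2 from results of Nelissen (1995). It also has a direct proof by residue classes, a standard device in brick packing [e.g., de Bruijn (1969), Barnes (1979)]. We include the proof for completeness and claim no novelty for the device.

**Theorem 2.** *Let $(n,m)$ be the only perfect partition of $Y>0$, and consider a placement of $M$ boxes on the $X\times Y$ pallet with $W(M,X,Y)<b$. Then the number of H-boxes is a multiple of $m$, and the number of V-boxes is a multiple of $n$.*

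**Proof.** Let $E$ be the set of $x\in[0,X)$ at which the vertical line across the pallet is not fully covered. The uncovered length on such a line is a positive integer, so $E$ has total length at most $W(M,X,Y)<b\le a$. Some real residue class modulo $a$ therefore misses $E$.

Each vertical line across the pallet in this class is fully covered, so it meets exactly $m$ H-boxes. Each H-box meets exactly one of these lines. The number of H-boxes is thus $m$ times the number of lines. The same argument modulo $b$ counts the V-boxes. $\square$

## 5. Conclusions

When $(0,B)$ is the only perfect partition of the pallet width, a placement whose boxes have fallen either fits on a pallet one unit narrower or contains a removable stack of $B$ H-boxes. This gives an exact recurrence, and the bound of Martins and Dell follows from it by one comparison of areas. Sections 2 and 3 use neither $a\ge b$ nor $X\ge Y$ in their proofs. The versions for V-boxes and for partitions of the length therefore follow by exchanging $a$ with $b$, or by exchanging the two axes.
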